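# Constant Additive Loss for Impartial Selection under Independent Nominations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study impartial selection with prior information. Each of $n$ agents nominates some of the others, the nominations are drawn from a known prior, and a mechanism picks one winner. No agent may be able to affect its own selection. The loss of the mechanism is the expected difference between the largest number of nominations and the number received by the winner. When all nominations are independent, the best published guarantee is $O(\sqrt{n\log n})$, or $O(\log^2 n)$ if the probability of a nomination depends only on its recipient.

We give a deterministic impartial mechanism with loss $O(1)$ for arbitrary independent nominations, which is the optimal order. The analysis treats the nominations as the random-walk perturbation of Follow the Perturbed Leader and controls the lead pack through Poisson binomial ratio bounds. The same bounds show that the loss of approval voting with default is $\Theta(\log n)$. Finally, if ballots are independent but the nominations within a ballot may be correlated, we show that every impartial mechanism, even a randomized one, loses $\Omega(\log^* n)$ on some prior.

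## 1 Introduction

An impartial selection mechanism takes the nominations that the members of a group cast for one another and awards a prize to one member, in such a way that nobody's ballot affects their own chance of winning (Alon et al., 2011; Holzman and Moulin, 2013). Caragiannis et al. (2019) proposed judging such a mechanism by its *additive loss*, the number of nominations by which the winner trails the most nominated agent. They gave a randomized mechanism with loss $O(n^{2/3}\log^{1/3}n)$. In the worst case, deterministic mechanisms cannot improve on the trivial bound $n-1$ (Cembrano et al., 2022).

Prior information changes the picture. Caragiannis et al. (2021) assume that the nominations come from a known distribution and study a deterministic mechanism, approval voting with default (AVD). In their *opinion-poll* model, where ballots are independent, they obtain loss $O(\sqrt{n\log n})$. In their *popularity* model, where each voter nominates agent $j$ independently with probability $p_j$, they place the worst-case loss of AVD between $\Omega(\log n)$ and $O(\log^2 n)$.

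Their work leaves open the case between these two models, in which agent $i$ nominates agent $j$ independently with an arbitrary probability $p_{ij}$. In-degrees are then no longer binomial, so their bound on the binomial hazard rate does not apply. It also leaves open the true order of the loss of AVD, and whether the loss must grow with $n$ in any of these models.

We settle these questions. Our main result is a deterministic mechanism, Scan and Duel with Default (SDD), whose loss is at most a universal constant for every $n$ and every matrix $(p_{ij})$. We also show that AVD with a suitable default has loss $O(\log n)$ for every such matrix. This closes the gap in the popularity model. In the opinion-poll model, by contrast, constant loss is impossible.

The idea behind the upper bounds comes from the work of Komiyama, Mehta and Mortazavi (2025) on truthful online forecasting. They read the randomness already present in a single-winner mechanism as a random-walk perturbation with unequal steps. The costly events are then confined to the *lead pack* of Devroye et al. (2013), which they control by comparing consecutive Poisson binomial probabilities. In our problem, the voters play the part of the rounds, and the most nominated agent is the perturbed leader.

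Two new difficulties arise. Our probabilities are arbitrary, so the lead pack can be large with probability close to one. Also, even a rare failure can be expensive, because the default may be far behind. SDD therefore resolves every lead pack of size two, and it orders the agents so that larger packs rarely cause a failure.

Section 2 describes the problem. Section 3 presents our results for independent nominations, and Section 4 treats opinion polls. Section 5 proves the upper bounds, and Section 6 discusses their limits. The appendices contain the remaining proofs.

## 2 The Impartial Selection Problem

There are $n\ge2$ agents. A *profile* is a matrix $x\in\{0,1\}^{n\times n}$ with zero diagonal, where $x_{ij}=1$ means that $i$ nominates $j$. We call $x_{ij}$ the *vote* of $i$ on $j$, whatever its value, and row $i$ the *ballot* of $i$. The *degree* of $j$ is $d_j=\sum_i x_{ij}$, and $\Delta=\max_j d_j$.

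**Definition 1 (Impartial mechanism).** A mechanism assigns to each profile selection probabilities $f_i(x)\ge0$ with $\sum_i f_i(x)\le1$. It is *impartial* if $f_i(x)$ does not depend on the ballot of $i$. Its *loss* under a prior is
$$\mathbb E\Big[\Delta-\sum_i f_i(x)\,d_i\Big].$$

A mechanism may depend on the prior. It must be impartial on all profiles, including those outside the support of the prior.

**Definition 2 (Priors).** A prior is an *opinion poll* if the ballots are independent. It has *independent nominations* if all votes $x_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ are independent. It is a *popularity prior* if, in addition, $p_{ij}=p_j$ for all $i\ne j$.

Under independent nominations, the degrees are independent Poisson binomial variables, that is, sums of independent Bernoulli variables. We write $\mu_j$ and $\sigma_j^2$ for the mean and variance of $d_j$. All constants in asymptotic notation are universal.

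## 3 Independent-Nomination Setting

### 3.1 From AVD to SDD

AVD fixes a default agent $t$. Agent $i$ *beats* agent $k$ if $i$ has strictly more nominations than $k$ from voters outside $\{i,k,t\}$. An agent who beats all others wins. If there is no such agent, $t$ wins.

SDD keeps the default and the pairwise comparisons. It decides close comparisons by a scan of the agents, adapted from the permutation mechanism of Fischer and Klimm (2015). Unlike their mechanism, our scan also counts the votes of agents who come later in the order.

> **Algorithm 1: Scan and Duel with Default**
>
> *Preparation, using only the prior.*
>
> 1. Choose a default $t$ maximizing $\mu_j-\sigma_j^{5/4}$. Set row $t$ to zero in both the prior and the profile. From now on, all quantities refer to this reduced prior and profile.
> 2. Let $L=\max_j(\mu_j-\sigma_j^{5/4})$. Let $H$ be the least integer $H\ge L+1$ with $\Pr(\Delta\le H)\ge 1/(H-L)$.
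> 3. Let $R_j=H-\mu_j$. Call $j$ *flat* if $R_j\le\sigma_j^{5/4}$ and *remote* otherwise. Renumber the agents so that the flat ones come first, followed by the remote ones in nondecreasing order of $R_j$.
> 4. Let $b_{ij}=\mathbf 1[p_{ij}>1/2]$. A vote $x_{ij}$ is *surprising* if $x_{ij}\ne b_{ij}$. To *reset* it is to replace it by $b_{ij}$. It is *backward* if $j<i$ and *forward* if $j>i$.
>
> *The subroutine* $\mathrm{Scan}(x)$.
>
> 5. Add a fictitious agent $0$ with degree $d_0=H-2$ and an empty ballot. Start with champion $c=0$. For $j=1,\dots,n$, if $d_j-x_{cj}>d_c$, *crown* $j$ by setting $c=j$. Return the last champion.
>
> *Selection.*
>
> 6. For $i\ne k$, let $m_{ik}=(d_i-x_{ki})-(d_k-x_{ik})$. Let $x^{ik}$ be $x$ with all backward votes of $i$ and $k$ reset.
> 7. Agent $i$ *prevails over* $k$ if $m_{ik}\ge3$, or if $|m_{ik}|\le2$ and $\mathrm{Scan}(x^{ik})=i$.
> 8. Select the agent who prevails over all others. If there is none, the mechanism *stalls* and selects $t$.

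The winner of a scan cannot gain from its forward votes, so only backward votes need attention. The order in step 3 makes them nearly harmless. A flat agent has a widely spread degree and is seldom involved in a near tie. A remote agent is so unlikely to reach the top that it seldom does so while also casting a surprising vote on an earlier champion.

### 3.2 Impartiality

**Theorem 1.** SDD is deterministic, always selects exactly one agent, and is impartial.

The proof is in Appendix A. The mechanism uses $O(n^3)$ arithmetic operations, including those needed to compute the distributions of the degrees.

### 3.3 Loss

**Theorem 2.** There is a universal constant $C$ such that, for every $n$ and every prior with independent nominations, the loss of SDD is at most $C$.

Some constant loss is necessary. Suppose that agents 1 and 2 nominate each other independently with probability $1/2$, and nobody else nominates anyone. If a deterministic impartial mechanism selected the nominee in both one-nomination profiles, it would have to select both agents when both nominations are present. Its loss is therefore at least $1/4$.

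Our method also determines the loss of AVD. Put $r_j=4\sigma_j\sqrt{\ln n}+4\ln n$.

**Theorem 3.** Under independent nominations, AVD has loss $O(\log n)$ whenever its default satisfies
$$\mu_t-r_t\ \ge\ \max_j(\mu_j-r_j)-4\ln n. \tag{1}$$
For a popularity prior, every agent of largest expected degree satisfies (1).

This is tight. Caragiannis et al. (2021, Theorem 13) show that AVD has loss $\Omega(\log n)$, for any default, when all nomination probabilities equal $1/2$.

Outside the popularity model, the default of largest expected degree can fail badly. Take $n=2k+3$. Let each of the last $2k$ agents nominate agent 1 with probability $1/2$, and let $k-1$ of them nominate agents 2 and 3 with certainty. With constant probability $d_1\le k-\sqrt k$. Agents 2 and 3 then tie, and AVD with default 1 loses $\Omega(\sqrt n)$.

## 4 Opinion-Poll Setting

Independence between ballots is not enough for constant loss. Below, $\log^*$ is the iterated logarithm.

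**Theorem 4.** For every sufficiently large $n$, there is an opinion poll on $n$ agents under which every impartial mechanism has loss $\Omega(\log^* n)$. This includes mechanisms that are randomized and may select nobody.

The construction places the agents at the leaves of a tree. At each level, an agent tosses a fair coin to decide whether to nominate the sibling subtrees. Impartiality forces the winner's coins to be fair. We arrange the tree so that, with high probability, each of the winner's heads costs one unit of loss. The proof is in Appendix B.

## 5 Loss Analysis

We use the facts about Poisson binomial variables collected in Appendix C. In Sections 5.1–5.3, all quantities refer to the reduced prior and profile of Algorithm 1.

### 5.1 A general bound in terms of stalls

Let $\mathcal S$ be the event that SDD stalls.

**Lemma 1.** The loss of SDD is at most $\mathbb E[(\Delta-L)_+\mathbf 1_{\mathcal S}]+O(1)$.

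*Proof.* Restoring the default's ballot increases the loss by at most 1. Since $|m_{ik}-(d_i-d_k)|\le1$, an agent who prevails over all others has degree at least $\Delta-3$. In a stall, the loss is at most $(\Delta-L)_++(L-d_t)_+$.

Deleting row $t$ does not change column $t$. It increases no mean and decreases each variance by at most $1/4$, so it decreases each $\sigma_j^{5/4}$ by at most 1. Hence $L\le\mu_t-\sigma_t^{5/4}+1$. If $\sigma_t=0$, then $(L-d_t)_+\le1$. Otherwise, Bernstein's inequality gives
$$
\mathbb E(L-d_t)_+\le 1+\int_{\sigma_t^{5/4}}^\infty\big(e^{-s^2/(4\sigma_t^2)}+e^{-3s/4}\big)\,ds
\le \frac73+2\sigma_t^{3/4}e^{-\sqrt{\sigma_t}/4}=O(1).\qquad\blacksquare
$$

Define
$$D=H-L\ge1,\qquad \pi_j=\Pr(d_j>H),\qquad \lambda_j=-\ln\Pr(d_j\le H).$$
Independence and the choice of $H$ give
$$\sum_j\pi_j\le\sum_j\lambda_j\le\ln D. \tag{2}$$
The definition of $L$ gives $D\le R_j+\sigma_j^{5/4}$ for every $j$. Therefore
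$$
\begin{aligned}
j\text{ flat}&\ \Longrightarrow\ \sigma_j^{5/4}\ge D/2\ \text{ and }\ |R_j|\le\sigma_j^{5/4},\\
j\text{ remote}&\ \Longrightarrow\ R_j\ge D/2\ \text{ and }\ \sigma_j^2\le R_j^{8/5}.
\end{aligned}\tag{3}
$$

### 5.2 Analyzing the lead pack

The *lead pack* is $A=\{j\in[n]:d_j\ge\Delta-6\}$. For a set $U$ of agents, let
$$O_U=\{H\}\cup\{d_k:k\notin U,\ d_k>H\}.$$
This set of levels is independent of the columns in $U$. An integer is *near* $O_U$ if it is within 11 of one of its elements.

We use three immediate properties of the scan:

- The degrees of successive champions strictly increase.
- The final champion has degree at least $\Delta-1$.
- The final champion is a real agent whenever $\Delta\ge H-1$.

**Lemma 2 (Structure of a stall).** Suppose that SDD stalls and $\Delta\ge H$. Then $|A|\ge3$. Moreover, there are an agent $u$ and a set $V\subseteq A$ of one or two agents such that:

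(a) every $v\in V$ satisfies $v>u$ and casts a surprising vote on $u$;

(b) $u$ is crowned in the scan of $x$, or in the scan of the profile obtained by resetting the votes of $V$ on $u$;

(c) for every $v\in V$, both $d_u$ and $d_v$ are near $O_{\{u,v\}}$.

*Proof.* Suppose that $|A|\le2$, and let $d_i=\Delta$. Since $i$ does not prevail over everyone, some $k$ has $-1\le m_{ik}\le2$. Thus $d_k\ge\Delta-3$ and $A=\{i,k\}$.

In $x^{ik}$, agent $i$ has degree at least $\Delta-1$. The scan of $x^{ik}$ therefore returns a real agent whose degree is at least $\Delta-2$ in $x^{ik}$, and so at least $\Delta-4$ in $x$. This agent is $i$ or $k$, and it prevails over the other. Its margin against any third agent is at least $(\Delta-3)-(\Delta-7)-1=3$. This contradicts the stall, so $|A|\ge3$.

Now let $w=\mathrm{Scan}(x)$. We have $d_w\ge\Delta-1$, so $m_{wj}\ge-2$ for all $j$. Because of the stall, some $j$ has $|m_{wj}|\le2$ and $\mathrm{Scan}(x^{wj})\ne w$. Both $w$ and $j$ belong to $A$.

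Let $k$ be the first step at which the scans of $x$ and $x^{wj}$ decide differently, and let $c$ be their common champion just before this step. The forward vote $x_{ck}$ is the same in both profiles, and each degree differs by at most 2. Hence, in $x$,
$$-3\le d_k-d_c\le5,\qquad d_c\ge H-2,\qquad d_k\ge H-5.$$

If $d_c$ differs between the profiles, take $u=c$. Otherwise $d_k$ differs, and we take $u=k$. Let $V$ consist of the members of $\{w,j\}$ who cast a surprising backward vote on $u$. This set is nonempty, which proves (a).

If $u=c$, then $u$ is crowned in $x$. If $u=k$ is not crowned in $x$, it is crowned in $x^{wj}$. As $d_c$ is then the same in both profiles, resetting only the votes of $V$ on $u$ already crowns $u$. This proves (b).

Fix $v\in V$. Since $|A|\ge3$ and $H\le\Delta$, the largest element of $O_{\{u,v\}}$ lies in $[\Delta-6,\Delta]$. It is thus within 6 of $d_v$. Let $u'$ be the member of $\{c,k\}$ other than $u$. There are three cases:

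- If $u'=v$, that same element is within 11 of $d_u$.
- If $u'\ne v$ and $d_{u'}>H$, then $d_{u'}\in O_{\{u,v\}}$ is within 5 of $d_u$.
- Otherwise, $H-5\le d_u\le H+5$.

This proves (c). $\blacksquare$

**Theorem 5 (Lead pack).** If $D\ge128$, then
$$\Pr\big(\mathcal S\text{ and }H\le\Delta\le H+D+12\big)=O\big(D^{-6/5}\log^4D\big).$$

*Proof.* Let $j$ be flat and put $r=\sigma_j^{5/4}$. By (3), $\sigma_j^{3/4}\ge64^{3/5}>12$, so $\sigma_j\le r\le\sigma_j^2/12$. We claim that
$$\Pr(d_j=y)\le C_0\,\sigma_j^{-3/4}\pi_j\qquad\text{for every integer }y\ge H-11. \tag{4}$$
For $y\le\mu_j+2r$, this follows from Lemma 3 in Appendix C. For larger $y$, unimodality reduces the claim to $y=\lfloor\mu_j+2r\rfloor$, which is at least $H$ and lies beyond every mode.

We also have $|O_U|\le1+\sum_k\mathbf 1[d_k>H]$. By (2) and independence,
$$\mathbb E|O_U|^2\le(2+\ln D)^2. \tag{5}$$

On the event in the theorem, take $u$ and $V$ from Lemma 2. If $u$ is remote, then so is every member of $V$. The following cases are therefore exhaustive.

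*Case 1: $u$ is flat and $\sigma_u>D^2$.* Here $d_u$ is near $O_{\{u\}}$. Condition on the other columns and sum over $u$. By (2), (4) and (5), this case has probability at most
$$23(2+\ln D)\,C_0D^{-3/2}\sum_u\pi_u=O(D^{-3/2}\log^2D).$$

*Case 2: $u$ and some $v\in V$ are both flat.* Both degrees are near $O_{\{u,v\}}$. Condition on the other columns and sum over pairs. By (2)–(5), this case has probability at most
$$23^2(2+\ln D)^2\,C_0^2(D/2)^{-6/5}\sum_{u,v}\pi_u\pi_v=O(D^{-6/5}\log^4D).$$

*Case 3: all members of $V$ are remote, and $u$ is either remote or flat with $\sigma_u\le D^2$.* Fix such a $u$. Put $\rho_u=R_u$ if $u$ is remote and $\rho_u=D/2$ otherwise. By (3),
$$\rho_u\ge D/2,\qquad \sigma_u^2+|R_u|+D=O(\rho_u^4). \tag{6}$$
Every remote $v>u$ has $R_v\ge\rho_u\ge64$, by the order of the agents. Bernstein's inequality with deviation $R_v/2$ gives
$$\Pr(d_v\ge H-6)\le\exp\Big(-\frac{R_v^2/4}{2R_v^{8/5}+R_v/3}\Big)\le\omega_u:=\exp(-\rho_u^{2/5}/10). \tag{7}$$
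Every member of $V$ has degree at least $H-6$, and its column is independent of columns $1,\dots,u$.

Let $\kappa_u$ be the probability that $u$ is crowned in the scan of $x$. At most two crowned agents have degree at most $H$, so
$$\sum_u\kappa_u\le2+\ln D. \tag{8}$$
We treat the two alternatives in Lemma 2(b) separately.

First suppose that $u$ is crowned in $x$. Let $N_u$ count the surprising votes on $u$ cast by later agents. Given columns $1,\dots,u$, a suitable member of $V$ exists with probability at most $N_u\omega_u$, by (7).

Now condition only on columns $1,\dots,u-1$. They determine the champion $c$ before step $u$, and $u$ is crowned exactly when $Y=d_u-x_{cu}$ exceeds $d_c$. Only values $H-1\le Y\le H+D+12$ are relevant. The variable $Y$ is Poisson binomial, with mean within 1 of $\mu_u$ and variance at most $\sigma_u^2$, and it includes every vote counted by $N_u$. By Lemma 4 in Appendix C and (6), the conditional mean of $N_u$ at each relevant value of $Y$ is $O(\rho_u^4)$. This alternative thus has probability $O(\kappa_u\rho_u^4\omega_u)$.

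For the second alternative, fix $V$ and write $q_{vu}=\min(p_{vu},1-p_{vu})$. Consider the event that the votes of $V$ on $u$ are surprising and that resetting them crowns $u$. It depends only on columns $1,\dots,u$, and its probability is at most
$$\kappa_u\prod_{v\in V}\frac{q_{vu}}{1-q_{vu}}\le\kappa_u\prod_{v\in V}2q_{vu}.$$
Multiply by $\omega_u^{|V|}$ and sum over $V$, using $\sum_vq_{vu}\le2\sigma_u^2$. The result is at most $\kappa_u(s+s^2)$, where $s=4\sigma_u^2\omega_u$.

By (6) and (8), Case 3 has total probability
$$O\Big((2+\ln D)\sup_{\rho\ge D/2}\rho^8e^{-\rho^{2/5}/10}\Big)=O(D^{-2}).$$
Adding the three cases proves the theorem. $\blacksquare$

### 5.3 Applying the bounds to SDD

*Proof of Theorem 2.* We split the expectation in Lemma 1 into three ranges of $\Delta$.

*Low range: $\Delta\le H-1$.* The contribution is at most $(D-1)\Pr(\Delta\le H-1)$. This is at most 1, trivially if $D<2$ and by the minimality of $H$ otherwise.

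*Middle range: $H\le\Delta\le H+D+12$.* Here $\Delta-L\le2D+12$, which is bounded if $D<128$. If $D\ge128$, Theorem 5 bounds the contribution by $O(D^{-1/5}\log^4D)=O(1)$.

*High range: $\Delta>H+D+12$.* Let $F_j$ be the distribution function of $d_j$. It is log-concave, so for integers $y>H$,
$$\Pr(d_j=y)\le\ln\frac{F_j(y)}{F_j(y-1)}\le\frac{\ln F_j(y)-\ln F_j(H)}{y-H}\le\frac{\lambda_j}{y-H}.$$
A stall requires $|A|\ge3$. There are then distinct $u,v\in A$ such that $M=\max_{k\ne u,v}d_k$ equals $\Delta$.

Fix $u,v$ and condition on $M=H+s$, where $s>D+12$. Then $M-L\le2s$. The probability that both $d_u$ and $d_v$ lie in $[M-6,M]$ is at most $(14/s)^2\lambda_u\lambda_v$. By (2), the contribution is at most
$$\sum_{u<v}\frac{392\,\lambda_u\lambda_v}{D}\le\frac{196\ln^2D}{D}=O(1).\qquad\blacksquare$$

### 5.4 Applying the bounds to AVD

*Proof of Theorem 3.* We return to the original prior. An agent who beats all others has degree at least $\Delta-1$, and an agent who leads by at least 3 beats all others. It thus suffices to bound the contribution of $\Delta-d_t$ on the event that some $i$ has
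$$M_i\le d_i\le M_i+2,\qquad\text{where }M_i=\max_{k\ne i}d_k. \tag{9}$$

By Bernstein's inequality, $|d_j-\mu_j|\le r_j$ for all $j$, except with probability $2n^{-5}$. The exceptional event contributes at most 1. Outside it, (1) and (9) imply $\Delta-d_t\le2r_i+4\ln n\le3r_i$.

If $r_i>\sigma_i^2/12$, then $r_i=O(\log n)$. Such agents contribute $O(\log n)$ in total.

For any other $i$, we have $\sigma_i^2\ge48\ln n$, and so $r_i^2/\sigma_i^2=O(\log n)$. Conditioning on $M_i$ and applying Lemma 3 gives
$$\Pr\big(\text{(9) holds and }d_i\le\mu_i+r_i\big)\le\frac{3C_0r_i}{\sigma_i^2}\Pr(d_i>M_i).$$
Multiply by $3r_i$ and sum over $i$. The events $\{d_i>M_i\}$ are disjoint, so the sum is $O(\log n)$.

Finally, take a popularity prior and let $t$ have the largest mean. Put $\delta=\mu_t-\mu_j\ge0$. The variance $\mu(1-\mu/(n-1))$ is 1-Lipschitz in $\mu$, so $\sigma_t\le\sigma_j+\sqrt\delta$. Hence
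$$r_t\le r_j+4\sqrt{\delta\ln n}\le r_j+\delta+4\ln n,$$
which gives (1). $\blacksquare$

## 6 Discussion

Theorems 2 and 4 determine which of the classes in Definition 2 admit constant loss. Popularity priors and independent nominations do, and opinion polls do not.

**The rate for opinion polls.** Theorem 4 shows that the optimal loss is unbounded. We do not claim that $\log^*n$ is its true order.

**The constant.** Whenever SDD does not stall, its winner is within four nominations of the maximum. Our bound on the expected cost of stalls is a very large constant, and we have not tried to optimize it.

**The role of the prior.** SDD uses the prior to choose the default, the level $H$, the order of the agents and the values $b_{ij}$. An incorrect prior can increase the loss, but it does not affect impartiality.

## References

- N. Alon, F. Fischer, A. Procaccia and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011.
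- I. Caragiannis, G. Christodoulou and N. Protopapas. Impartial selection with additive approximation guarantees. arXiv:1910.00135, 2019.
- I. Caragiannis, G. Christodoulou and N. Protopapas. Impartial selection with prior information. arXiv:2102.09002, 2021.
- J. Cembrano, F. Fischer, D. Hannon and M. Klimm. Impartial selection with additive guarantees via iterated deletion. arXiv:2205.08979, 2022.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 35, 1964.
- L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.
- F. Fischer and M. Klimm. Optimal impartial selection. *SIAM Journal on Computing* 44, 2015.
- R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica* 81, 2013.
- J. Komiyama, N. A. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
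- J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A* 77, 1997.

## Appendix A: Impartiality proof

*Proof of Theorem 1.* Since $m_{ik}=-m_{ki}$ and $x^{ik}=x^{ki}$, two agents cannot prevail over each other. So step 8 selects exactly one agent. The default's ballot is never used.

Let $i\ne t$. This agent wins exactly when it prevails over every $k\ne i$. The margin $m_{ik}$ does not involve its ballot, and $x^{ik}$ does not involve its backward votes.

It remains to show that the forward votes of $i$ do not affect whether a scan returns $i$. The first $i$ steps read only columns $1,\dots,i$, which contain no such vote. While $i$ is champion, each test has the form $d_j-x_{ij}>d_i$, which does not depend on its ballot. An agent who is passed over or replaced is never crowned later. $\blacksquare$

## Appendix B: Lower bound proof

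*Proof of Theorem 4.* For each integer $h\ge1$, we construct an opinion poll that forces loss at least $h/3$. Put $\beta_0=0$ and $\beta_l=(20h)^l$ for $1\le l\le h$.

**The prior.** The *contestants* are the leaves of a tree of depth $h$, specified below. All nodes at depth $l$ have identical subtrees, each with $W_l$ leaves.

Contestant $i$ has independent fair bits $z_{i,1},\dots,z_{i,h}$, and we put $z_{i,h+1}=0$. If $z_{i,l}=1$, then $i$ nominates all contestants who share its ancestor at depth $l-1$ but not its ancestor at depth $l$. These sets are disjoint for different $l$ and do not contain $i$.

Each node $u$ at depth $l\ge1$ carries an integer offset $\xi_u$ with $|\xi_u|\le W_l$. Its *score* is
$$s_u=\xi_u+X_u,\qquad\text{where } X_u=\sum_{i\text{ below }u}(z_{i,l+1}-z_{i,l}).$$
Here a leaf counts as being below itself. The *total* of a contestant is the sum of the $h$ scores on its path.

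We add $2hW_0$ further agents, who have deterministic ballots and receive no nominations. The number of nominations they give a contestant is $hW_0$ plus the sum of the offsets on its path. All ballots are independent. By telescoping, each contestant $j$ has degree
$$d_j=hW_0+\sum_i z_{i,1}+\mathrm{total}(j). \tag{10}$$

**The tree.** Let $Q_l$ be the product law under which the level-$l$ bits equal 1 with probability $e^{\beta_{l-1}}/(1+e^{\beta_{l-1}})$ and the bits of deeper levels are fair. Thus $Q_1$ is the prior, and $Q_{h+1}$ is trivial.

We build the tree from the leaves upward. Suppose the subtree of a depth-$l$ node $u$ is defined, and put $Z_l=\mathbb E_{Q_l}e^{\beta_lX_u}$. For each integer $v$ with $|v|\le W_l$, give every node at depth $l-1$ exactly
$$\big\lfloor e^{\beta_l(v+1/2)}/Z_l\big\rfloor$$
children of offset $-v$.

Let $\varphi\ge0$ be a function of the bits of levels greater than $l$ in a depth-$l$ subtree, and let $\varphi_u$ be its value below $u$. Tilting independent bits gives
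$$\mathbb E_{Q_l}[e^{\beta_lX_u}\varphi_u]=Z_l\,\mathbb E_{Q_{l+1}}\varphi.$$
Summing over the children $u$ of a fixed node at depth $l-1$, we obtain, for every integer $s$,
$$\mathbb E_{Q_l}\sum_u\mathbf 1[s_u=s]\,\varphi_u\le e^{\beta_l(1/2-s)}\,\mathbb E_{Q_{l+1}}\varphi. \tag{11}$$
If $s=0$ and $\varphi\le1$, rounding loses at most $\sum_vQ_l(X_u=v)=1$. Hence
$$\mathbb E_{Q_l}\sum_u\mathbf 1[s_u=0]\,\varphi_u\ge e^{\beta_l/2}\,\mathbb E_{Q_{l+1}}\varphi-1. \tag{12}$$
In particular, every node at depth $l-1$ has a child.

**A path of zero scores is likely.** Let $a_l$ be the $Q_l$-probability that a given node at depth $l-1$ has a path down to a leaf on which all subsequent scores are zero. Put $a_{h+1}=1$. Different children use independent bits, so (12) gives
$$1-a_l\le\exp(1-e^{\beta_l/2}a_{l+1}).$$
By induction, $a_1\ge0.99$.

**Positive scores on good paths are unlikely.** Let $\mathcal B$ be the event that some contestant has total greater than $-h$ and has a positive score on its path. We show that
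$$\Pr(\mathcal B)\le he^{-6h}. \tag{13}$$

Write $s_1,\dots,s_h$ for the scores on such a path and $P_k=s_1+\dots+s_k$. Considering the last positive score shows that some $l$ has $s_l\ge1$ and $P_l>-h$. Take the first such $l$. Then $P_k\le0$ for all $k<l$, and $P_{l-1}>-h-s_l$.

By iterating (11), the expected number of depth-$l$ nodes with a prescribed score sequence is at most
$$\exp\Big(\sum_{k\le l}\beta_k(1/2-s_k)\Big).$$
For $l=1$, summing over $s_1\ge1$ gives at most $2e^{-10h}\le e^{-6h}$. For $l\ge2$, summation by parts gives
$$\sum_{k\le l}\beta_ks_k=\beta_ls_l-\beta_{l-1}|P_{l-1}|+\sum_{k\le l-2}(\beta_{k+1}-\beta_k)|P_k|.$$
Summing over each $P_k$ with $k\le l-2$ contributes a factor of at most 2. Summing over $P_{l-1}$ contributes at most $e^{\beta_{l-1}(h+s_l)}$. We then sum over $s_l\ge1$ and use $\sum_{k<l}\beta_k\le2\beta_{l-1}$. The result is at most
$$2^{l-1}\exp\big(-\beta_l/2+(h+2)\beta_{l-1}\big)\le2^he^{-7h}\le e^{-6h}.$$
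A union bound over $l$ proves (13).

**The winner pays for its heads.** Fix an impartial mechanism $f$ and a level $l$. Suppose that contestant $i$ has $z_{i,l}=1$, a nonnegative score at level $l$, and total greater than $-h$. Changing $z_{i,l}$ to zero raises that score by one and does not lower the total. The new outcome therefore lies in $\mathcal B$.

This change preserves both the probability of the outcome and the value of $f_i$. So the probability that the winner has these three properties is at most
$$\sum_i\mathbb E[f_i\mathbf 1_{\mathcal B}]\le\Pr(\mathcal B).$$

Exclude these $h$ events, the event $\mathcal B$, and the event that there is no path of zero scores. Their total probability is at most $(h+1)he^{-6h}+0.01\le0.02$.

Let $G=\sum_lz_{w,l}$ if the winner $w$ is a contestant, and let $G=h$ otherwise. Outside the excluded events, a winning contestant either has total at most $-h$ or has level-$l$ score at most $-z_{w,l}$ for every $l$. By (10), the loss is at least $G$. The same holds if no contestant wins, since $\Delta\ge hW_0\ge h$.

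Each $f_i$ is independent of the bits of $i$, so $\mathbb EG\ge h/2$. The expected loss is thus at least $h/2-0.02h\ge h/3$.

**The number of agents.** We have $W_h=1$ and $Z_l\ge e^{-\beta_lW_l}$. Therefore
$$W_{l-1}\le W_l(2W_l+1)e^{\beta_l(2W_l+1/2)}\le e^{4\beta_hW_l}.$$
It follows that $\log^*\big((2h+1)W_0\big)=O(h)$. Given a large $n$, take the largest $h$ for which the construction has at most $n$ agents, and add isolated agents. Then $h=\Omega(\log^*n)$. $\blacksquare$

## Appendix C: Bounds on Poisson binomial distributions

Let $Y$ be a sum of independent $\mathrm{Bernoulli}(p_i)$ variables, with mean $\mu$, variance $\sigma^2$ and mass function $g$. We use three classical facts.

- The support of $Y$ is an interval of integers, and both $g$ and the distribution function of $Y$ are log-concave. In particular, $g$ is unimodal.
- Every mode of $Y$ is within 1 of $\mu$ (Darroch, 1964).
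- Bernstein's inequality holds: for $s>0$, each of $\Pr(Y-\mu\ge s)$ and $\Pr(\mu-Y\ge s)$ is at most $\exp\big(-s^2/(2\sigma^2+2s/3)\big)$.

The next lemma takes the place of the tail-ratio bound of Komiyama et al. (2025), which assumes a common positive lower bound on the $p_i$. Combining exponential tilting with Darroch's theorem is a known way to bound consecutive ratios; see Pitman (1997).

**Lemma 3 (Hazard bound).** Suppose that $0<\sigma\le r\le\sigma^2/12$, and put $C_0=12e^{13}$. For every integer $y\le\mu+2r$,
$$g(y)\le C_0\,\frac r{\sigma^2}\,\Pr(Y>y+11).$$

*Proof.* The assumptions imply $r\ge12$. Put $\theta=12r/\sigma^2\le1$.

For $0\le\tau\le\theta$, the law proportional to $e^{\tau k}g(k)$ is Poisson binomial with parameters $p_ie^\tau/(1-p_i+p_ie^\tau)$. Its variance is at least $e^{-\tau}\sigma^2$ and equals the derivative of its mean with respect to $\tau$. At $\tau=\theta$, its mean is therefore at least $\mu+\theta\sigma^2/e\ge\mu+4r$. Unimodality and Darroch's theorem give
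$$g(k+1)\ge e^{-\theta}g(k)\qquad\text{whenever }k+1\le\mu+4r-1.$$

Let $m=\lceil1/\theta\rceil\le r/12+1$. Then $y+11+m\le\mu+4r-1$ and $\theta(11+m)\le13$. Hence
$$\Pr(Y>y+11)\ge\sum_{i=12}^{11+m}g(y+i)\ge me^{-13}g(y)\ge\frac{e^{-13}}\theta\,g(y).\qquad\blacksquare$$

**Lemma 4 (Number of surprises).** Let $N$ count the summands of $Y$ that differ from $b_i=\mathbf 1[p_i>1/2]$. If $g(y)>0$, then
$$\mathbb E[N\mid Y=y]\le|y-\mu|+6\sigma^2.$$

*Proof.* Put $q_i=\min(p_i,1-p_i)$, $q=\sum_iq_i\le2\sigma^2$ and $b=\sum_ib_i$. Then $|b-\mu|\le q$. Let $N_+$ count the surprising ones and $N_-$ the surprising zeros, so that $Y=b+N_+-N_-$.

Resetting one surprising one and one surprising zero leaves $Y$ unchanged. Therefore
$$\mathbb E\big[N_+N_-\mathbf 1[Y=y]\big]\le g(y)\sum_{i:b_i=0}\frac{q_i}{1-q_i}\sum_{k:b_k=1}\frac{q_k}{1-q_k}\le q^2g(y).$$
On the event $Y=y$,
$$N=|y-b|+2\min(N_+,N_-)\le|y-\mu|+q+2\sqrt{N_+N_-}.$$
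By Jensen's inequality, its conditional mean is at most $|y-\mu|+3q\le|y-\mu|+6\sigma^2$. $\blacksquare$
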